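# Cubical decision lists and shellable DNFs of constant width can have unbounded rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galesi characterized bounded-rank decision trees by *tree-like* decision lists, a class whose definition depends on the order of the literals inside each term. Every item of a tree-like list fires on a subcube or never fires. We call the lists with this order-free property *cubical*, and show that the characterization does not extend to them. For every fixed $k\ge2$, functions of $n$ variables computed by cubical $k$-decision lists have worst-case rank $\Theta(\log n)$ and worst-case decision tree size $n^{\Theta(\log n)}$. For fixed $k\ge3$ the same holds for shellable monotone $k$-DNFs, whereas shellable 2-DNFs have rank at most 2. When $k$ grows and $n\ge k^8$, the worst-case rank lies between $\Omega(k^{3/2}\log n)$ and $O(k^2\log n)$.

## 1 Introduction

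Blum [Bl] turns a decision tree of rank $k$ into a decision list [R] of *width* at most $k$, that is, with at most $k$ literals per term. Galesi [G] showed that the resulting lists are *tree-like*. He also showed that any tree-like list can be turned back into a tree of the same rank, with one leaf per item. His terms are strings of literals, and he closes by asking how much their order matters and what happens when trees are recovered from other lists.

Tree-like lists have a strong property that ignores this order: the inputs on which an item fires form a subcube, namely a leaf of the tree. We call any list with this property *cubical*. It is natural to hope that cubical lists of width $k$ have rank bounded by a function of $k$, or at least have trees of polynomial size. Both hopes fail at width 2. We prove that:

- some cubical lists of width 2 on $n$ variables, without negations, need trees of rank $\Omega(\log n)$ and size $n^{\Omega(\log n)}$, and so do some shellable 3-DNFs (Theorem 1);
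- for $k\ge3$ and $n\ge k^8$, some functions having both a cubical list of width at most $k$ and a shellable $k$-DNF need rank $\Omega(k^{3/2}\log n)$ and size $n^{\Omega(k^{3/2}\log n)}$ (Theorem 2);
- rank $O(k^2\log n)$ and size $n^{O(k^2\log n)}$ always suffice for both classes, so the orders of growth in $n$ are optimal (Theorem 3).

Shellable DNFs are the monotone DNFs whose terms fire on subcubes. They were introduced for reliability computations [BP, B+]. Takenaga, Nakajima and Yajima [TNY] studied the subclass of *tree-shellable* functions, which have a tree with one 1-leaf per prime implicant. We know of no earlier superpolynomial lower bound on the tree size of a shellable function.

The closest earlier lower bounds are of two kinds.

- Quasi-polynomial gaps between tree size and the number of subcubes are known for covers [JRSW] and for partitions [F+], the latter building on [GPW, AKK]. Those partitions are measured by the number $k$ of variables that a part fixes. They always have trees of depth at most $k^2$, so listing their parts gives nothing at constant width. In our lists a term of length 2 may fire on a subcube that fixes most of the variables.
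- Chan and Chen [CC] and Assadi, Karpov and Zhang [AKZ] prove streaming and communication lower bounds for planar linear programming. These are related to our question because the bases of a nondegenerate linear program, sorted by value, fire on subcubes. Their bounds have the form $n^{\Omega(1/r)}$ for $r$ rounds, which points to a rank of about $\log n/\log\log n$ for finding the optimal basis. Our recursion shares with theirs the idea of hiding one relevant subinstance among several.

Theorem 2 also uses the pointer construction of Göös, Pitassi and Watson [GPW], which is the source of the exponent $3/2$. We show that it can be made monotone and shellable, and that its cost multiplies with that of our recursion. Theorem 3 adapts a standard splitting argument (see [F+]).

## 2 Preliminaries

### 2.1 Definitions

A *term* is a conjunction of literals. It is *positive* if it has no negations, and the empty term is written 1. Let $\Sigma_q=\{0,\dots,q\}$, with $q\ge1$. We order $\Sigma_q^I$ coordinatewise, and *monotone* means nondecreasing. A *subcube* is obtained by fixing some coordinates and leaving the others free.

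For functions $F$ and $g$, we write $F\circ g$ for $F$ applied to copies of $g$ on disjoint blocks of variables. $\mathrm{OR}_N$ is the disjunction of $N$ variables.

### 2.2 Lists and trees

A *decision list* is a sequence $L=(t_1,b_1),\dots,(t_m,b_m)$ of *items*, where the $t_i$ are terms, $t_m=1$ and $b_i\in\{0,1\}$. Item $i$ *fires* on $x$ if $t_i$ is the first term that $x$ satisfies, and the output is then $b_i$. The *region* of an item is the set of inputs on which it fires. The *length* of $L$ is $m$, and $L$ is *positive* if all its terms are.

The *size* of a decision tree is its number of leaves. A leaf has *rank* 0. A tree whose two subtrees have ranks $x$ and $y$ has rank $x+1$ if $x=y$, and $\max(x,y)$ otherwise. The rank of a function is the least rank of a tree computing it. Fixing variables increases neither rank nor size. A tree of rank $r$ on $n$ variables that repeats no variable on a path has size at most $(n+1)^r$ [EH].

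We recall the *tree-like* lists of [G]. Each list $(1,b)$ is tree-like. Let $r$ and $s=s',s''$ be tree-like, with $s''$ nonempty, and let $l$ be a literal. Prefix $l$ to the terms of $r$ and $\bar l$ to those of $s'$. Interleave these two lists so that the last item of $r$ comes last, and append $s''$. The result is tree-like.

Its associated tree tests $l$ and continues with the trees of $r$ and $s$. This tree computes the same function, has one leaf per item, and has the rank of the list [G]. Our lower bounds on the rank and size of trees are therefore also lower bounds on the rank and length of tree-like lists.

## 3 Cubical decision lists

**Definition 3.1** *A decision list is* cubical *if each of its regions is a subcube or empty. A DNF $t_1\vee\dots\vee t_p$ with positive terms is* shellable *if, for some order of its terms, the same holds for the first $p$ regions of $(t_1,1),\dots,(t_p,1),(1,0)$.*

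**Proposition 3.1** *Every tree-like list is cubical.*

**Proof.** By induction on the list. The only region of $(1,b)$ is the whole cube. A list built from $l,r,s$ behaves as $r$ when $l$ is true and as $s$ when $l$ is false. So each of its regions is a region of $r$ intersected with $\{l=1\}$, or a region of $s$ intersected with $\{l=0\}$. □

**Examples**

1. A list with terms $v_1v_2,\ v_3v_4,\ 1$ is not cubical.
2. A list with terms $\bar v_1v_2,\ \bar v_2v_3,\ \bar v_3v_1,\ v_1,\ 1$ has regions $01{*},\ {*}01,\ 1{*}0,\ 111,\ 000$, so it is cubical. No variable is fixed in all five regions, so no order of the literals makes it tree-like.

We will build cubical lists by describing their regions.

**Definition 3.2** *A* potential *is a monotone map $\varphi$ from $\Sigma_q^I$ to a linearly ordered set whose nonempty fibres are all subcubes. It* refines *a function $F$ if $F$ is constant on each fibre. When $q=1$, the* width *of $\varphi$ is the largest number of variables that a fibre fixes to 1.*

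**Remark 1** Our potentials will be tuples, compared lexicographically. In each of them the earlier entries determine which entry comes next, if any. Such a tuple is monotone provided that each entry is monotone on every set where the earlier entries are constant.

**Lemma 3.1** *Let a boolean function $f$ of $n$ variables be refined by a potential of width at most $k$. Then $f$ has a positive cubical list of width at most $k$ and length at most $(n+1)^k$. If $f$ is monotone, it also has a shellable $k$-DNF.*

**Proof.** List the fibres by decreasing value of the potential $\varphi$. For a fibre $Q$, take the conjunction $t_Q$ of the variables that $Q$ fixes to 1, labelled with the value of $f$ on $Q$.

A point $x\in Q$ satisfies $t_Q$. If it also satisfies $t_{Q'}$, then it lies above the least point of $Q'$. Hence $\varphi(Q)\ge\varphi(Q')$, and $Q'$ does not precede $Q$. So the region of $t_Q$ is $Q$. The last fibre contains the zero vector and has term 1. The terms are distinct, which bounds the length.

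If $f$ is monotone, use the potential $(f,\varphi)$ instead. The items labelled 1 then come first, and their terms form a shellable DNF for $f$. □

**Lemma 3.2** *Let $F:\Sigma_q^I\to\{0,1\}$ be refined by a potential $\varphi$.*

1. *Suppose that every fibre of $\varphi$ fixes at most $u$ coordinates, and that $g:\{0,1\}^V\to\Sigma_q$ is monotone and refined by a potential $\psi$ of width at most $w$. Then $F\circ g$ is refined by a potential of width at most $uw$.*
2. *If $q=1$ and $\varphi$ has width at most $k$, then $F\circ\mathrm{OR}_N$ is refined by a potential of width at most $k$.*

**Proof.** For $x=(x_s)_{s\in I}$ put $y=(g(x_s))_{s\in I}$, and let $S$ be the set of coordinates fixed by the fibre of $y$. The map
$$x\mapsto\big(\varphi(y),\,(\psi(x_s))_{s\in S}\big)$$
is monotone by Remark 1. A point $x'$ has the same value as $x$ exactly when $\psi(x'_s)=\psi(x_s)$ for all $s\in S$, since these equalities already force the first entries to agree. So the fibres are subcubes, and (1) follows.

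For (2) take $g=\mathrm{OR}_N$, and let $\psi$ be the largest index of a true variable, or 0 if there is none. A block $s\in S$ then has one variable fixed to 1 if $y_s=1$, and none if $y_s=0$. □

## 4 A lower bound criterion for decision trees

We use a variant of the Prover–Delayer game of [PI], whose relation to rank is treated in [DM]. The game is played on a boolean function $f$. In each round Prover names a free variable. Delayer must set it to 1, and may also fix any other free variables as he likes. The game stops as soon as the remaining function is constant. We call $f$ *$h$-resistant* if Delayer can make the game last at least $h$ rounds.

**Lemma 4.1** *If $f$ is $h$-resistant, every decision tree for $f\circ\mathrm{OR}_N$ has rank at least $\min(h,N)$ and size at least $\binom{h+N}{h}$.*

**Proof.** By induction on $h+N$, reading $\mathrm{OR}_0$ as the constant 0.

**Basis:** If $h=0$ or $N=0$ there is nothing to prove.

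**Step:** Now $f\circ\mathrm{OR}_N$ is not constant. Let the root test a variable $z'$ in the block of the variable $z$ of $f$.

In the 0-subtree, set to 0 the variable $z'$ and one variable of every other block. This gives a tree for $f\circ\mathrm{OR}_{N-1}$.

Delayer's reply to $z$ is a restriction with $z=1$ that leaves an $(h-1)$-resistant function $f'$. In the 1-subtree, give the whole block of each restricted variable the value of that variable. This gives a tree for $f'\circ\mathrm{OR}_N$.

Both subtrees thus have rank at least $\min(h,N)-1$, so the tree has rank at least $\min(h,N)$. Its size is at least $\binom{h+N-1}{h}+\binom{h+N-1}{h-1}=\binom{h+N}{h}$. □

## 5 Main Result

### 5.1 Widths two and three force logarithmic rank

Fix $k\in\{2,3\}$ and $q\ge1$. Only $q=1$ is needed until Section 5.2. We define sets $V_h$ of variables, coloured with $1,\dots,k$, and functions $g_h:\{0,1\}^{V_h}\to\Sigma_q$. An input is *full* if it has a true variable of every colour.

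**Definition 5.1**

**Basis:** *$V_0$ has variables $u_1,\dots,u_q$ of colour 1 and one variable of each other colour. If $x$ is full, $g_0(x)$ is the largest $i$ with $u_i$ true. Otherwise $g_0(x)=0$.*

**Step:** *$V_{h+1}$ consists of three disjoint copies of $V_h$, and we write $x=(x^1,x^2,x^3)$. A variable of colour $c$ in copy $j$ is* low *if $c=j$, and* high *otherwise. Let $\alpha_c(x)$ be the disjunction of the high variables of colour $c$, and let $\alpha=(\alpha_1,\dots,\alpha_k)$. We say that $\alpha$* selects *copy $j$ if, for every colour $c$, we have $\alpha_c=1$ exactly when $c\ne j$. Put*
$$g_{h+1}(x)=\begin{cases}g_h(x^j)&\text{if }\alpha(x)\text{ selects copy }j,\\ q&\text{if }k=3\text{ and }\alpha(x)=111,\\ 0&\text{otherwise.}\end{cases}$$

Thus copies $1,2,3$ are selected by $01,10,11$ when $k=2$, and by $011,101,110$ when $k=3$. An immediate induction gives
$$g_h(x)=0\quad\text{whenever $x$ is not full.}\tag{1}$$
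We will also use the following consequence of the definition:
$$\text{if $x^j$ is full, then $\alpha_c(x)=1$ for every colour $c\ne j$.}\tag{2}$$

**Lemma 5.1** *For $k=3$ the function $g_h$ is monotone.*

**Proof.** This is clear for $g_0$. By (1) and (2), if $g_h(x^j)>0$ then $\alpha(x)$ either equals $111$ or selects $j$. Hence
$$g_{h+1}(x)=\max\{q\,\alpha_1\alpha_2\alpha_3,\ g_h(x^1),\ g_h(x^2),\ g_h(x^3)\},$$
and the claim follows by induction. □

The next Lemma shows that the width does not grow with $h$. The reason is (2): the true variables that identify a region inside the selected copy also certify the ones of $\alpha$.

**Lemma 5.2** *The function $g_h$ is refined by a potential $\varphi_h$ with the following property. The fibre of any $x$ fixes at most one variable of each colour to 1, and exactly one of each colour if $x$ is full. In particular $\varphi_h$ has width $k$.*

**Proof.** Given a numbering of the variables of each colour, let the *leader* $\lambda_c(x)$ be the largest number of a true variable of colour $c$, or 0 if there is none. The tuple $\lambda=(\lambda_1,\dots,\lambda_k)$ is a potential with the stated property. We proceed by induction on $h$.

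**Basis:** Take $\varphi_0=\lambda$, with $u_i$ numbered $i$.

**Step:** For each value of $\alpha$ choose a numbering of $V_{h+1}$ as follows. In each colour the high variables come above the low ones. If $\alpha$ selects a copy, the high variables of that copy come above all the others. Let $\lambda^\alpha$ be the corresponding tuple of leaders. With $\alpha=\alpha(x)$, put
$$\varphi_{h+1}(x)=\begin{cases}(\alpha,\,1,\,\varphi_h(x^j))&\text{if $\alpha$ selects $j$ and $x^j$ is full,}\\ (\alpha,\,0,\,\lambda^\alpha(x))&\text{otherwise.}\end{cases}$$
This map is monotone by Remark 1. It determines $g_{h+1}$, by the inductive hypothesis in the first case and by (1) in the second. It remains to identify the fibre of $x$.

*First case.* Consider the points $x'$ such that $\varphi_h(x'^j)=\varphi_h(x^j)$ and all high variables of colour $j$, if there are any, are false. Those variables lie outside copy $j$. So these points form a subcube, and it fixes exactly one variable of each colour to 1. The subcube contains the fibre of $x$. Conversely, for each of its points $x'^j$ is full, so $\alpha(x')$ selects $j$ by (2). The subcube is therefore the fibre.

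*Second case.* Consider the subcube of points $x'$ with $\lambda^\alpha(x')=\lambda^\alpha(x)$, which contains the fibre of $x$. We have $\alpha_c(x')=1$ exactly when the leader of colour $c$ is a high variable. Hence $\alpha(x')=\alpha$.

Suppose that $\alpha$ selects $j$. Then $x'^j$ is full exactly when all $k$ leaders are variables of copy $j$. Indeed, in a colour $c\neq j$ the variables of copy $j$ have the largest numbers, and in colour $j$ every true variable is low and so lies in copy $j$. Since $x^j$ is not full, neither is $x'^j$.

So $x'$ falls under the second case whether or not $\alpha$ selects a copy. The subcube is again the fibre, and it has the stated property. □

**Lemma 5.3** *For every $z\in V_{h+1}$ there is a copy $j$, not containing $z$, such that setting $z=1$ and all other variables outside copy $j$ to 0 turns $g_{h+1}$ into $g_h(x^j)$. In particular every $g_h$ takes all values in $\Sigma_q$.*

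**Proof.** Choose $j\in\{1,2,3\}$ different from both the colour of $z$ and the copy containing $z$. After the restriction no high variable of colour $j$ is true.

If $x^j$ is full, then $\alpha$ selects $j$ by (2), and the value is $g_h(x^j)$.

If $x^j$ is not full, then no copy is full, because the other two contain only one true variable between them. Also $\alpha\neq111$ when $k=3$. By (1), both $g_{h+1}(x)$ and $g_h(x^j)$ are 0.

Finally, $g_0$ takes all values and is a restriction of every $g_h$. □

**Theorem 1** *Let $k\in\{2,3\}$, $h\ge1$ and $n=k\cdot9^h$. There is a function of $n$ variables, computed by a positive cubical list of width at most $k$ and length at most $(n+1)^k$, for which every decision tree has*

- *rank at least $h=\log_9(n/k)$, and*
- *size at least $(3^h/h)^h=n^{(1/4-o(1))\log_3n}$.*

*For $k=3$ the function is monotone and has a shellable 3-DNF.*

**Proof.** Take $q=1$, $N=3^h$ and the function $g_h\circ\mathrm{OR}_N$. It has $k3^hN=n$ variables. Lemmas 5.2, 3.2(2) and 3.1 give the list, and with Lemma 5.1 they give the DNF. By Lemma 5.3, $g_h$ is $h$-resistant. Now apply Lemma 4.1, using $N\ge h$ and $\binom{h+N}{h}\ge(N/h)^h$. □

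### 5.2 The rank grows faster than the width

Independent copies of these functions would suggest a rank of order $k\log n$ at width $k$. To obtain more, we substitute $g_h$ into an outer function for which many more coordinates must be read than any fibre fixes. The grids and the adversary in the next Lemma are essentially those of [GPW]. What we need in addition is that the parts are the fibres of a monotone map.

**Lemma 5.4** *Let $a\ge2$, $q=2a^2-1$ and $|I|=a^3$. There is a potential $\varphi$ on $\Sigma_q^I$ such that:*

1. *every fibre fixes at most $3a^2$ coordinates;*
2. *there is a rule that assigns values to the coordinates one at a time, in whatever order they are presented, so that $\varphi$ is not constant on the remaining subcube until all of them are assigned.*

**Proof.** Divide $I$ into $a$ grids, each with $a$ columns of $a$ cells. Number the cells of each grid by the residues modulo $a^2$. Read an element of $\Sigma_q$ as a pair (bit, pointer), ordered by the bit first, where the pointer names a cell of the same grid.

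Consider one grid. A column is *solid* if all its bits are 1. The *trail* of a column is the sequence of cells $s_1,\dots,s_{a-1}$, where $s_1$ is the sum of the pointers in the column and $s_{i+1}$ is the pointer of $s_i$. The grid is *good* if it has a solid column whose trail consists of one cell with bit 0 from each other column. A good grid has exactly one solid column.

Given the set of solid columns, read the grid as follows.

- If exactly one column is solid, read it and then its trail, and stop if the grid is good.
- If the reading has not stopped, read all the cells in a fixed order.

Let $\chi$ be the indicator vector of the solid columns, followed by the sequence of values read. The indicator vector is monotone, and each later entry is the value of a cell determined by the earlier entries. So $\chi$ is monotone by Remark 1. It also determines whether the grid is good.

The fibre of a grid that is not good is a single point. The fibre of a good grid is the subcube fixing the $2a-1$ cells that were read, because their values already determine the set of solid columns.

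For $y=(y^1,\dots,y^a)$ put $\varphi(y)=(\chi(y^1),\dots,\chi(y^i))$, where $y^i$ is the first grid that is not good, or $i=a$ if all are good. This is a potential, and its fibres fix at most $(a-1)(2a-1)+a^2\le3a^2$ cells. This proves (1).

For (2), treat each grid separately.

- A cell that is not the last free cell of its column gets bit 1 and pointer 0.
- The last free cell of a column, if it is not the last of the grid, gets bit 0. It points to the previous cell that got bit 0, or anywhere if there is none.
- The last free cell of the grid gets bit 1. Its pointer is chosen so that the trail of its column starts at the latest cell that got bit 0.

Every grid completed in this way is good. If some cells are still free, complete the assignment by the rule, so that all grids are good. Changing the bit of the last assigned cell to 0 leaves its grid without a solid column, and so changes $\varphi$. □

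**Theorem 2** *There is an absolute constant $\gamma>0$ such that the following holds for all $k\ge3$ and $n\ge k^8$. Some monotone function of $n$ variables has a shellable $k$-DNF and a positive cubical list of width at most $k$, while every decision tree for it has rank at least $\gamma k^{3/2}\log n$ and size at least $n^{\gamma k^{3/2}\log n}$.*

**Proof.** We may add unused variables. For $k<72$ the statement then follows from Theorem 1. So assume $k\ge72$, and put
$$a=\lfloor\sqrt{k/18}\rfloor\ge2,\qquad h=\lfloor\tfrac12\log_9n\rfloor\ge1.$$
Take $q$ and $\varphi$ from Lemma 5.4, renaming the values of $\varphi$ as integers in the same order. For $y\in\Sigma_q^I$ let $\bar y$ be given by $\bar y_s=q-y_s$. Define
$$F(y,y')=1\iff\varphi(y)\ge\varphi(\overline{y'}).$$
Then $F$ is monotone. It is refined by the potential $(\varphi(y),-\varphi(\overline{y'}))$, whose fibres fix at most $6a^2$ coordinates.

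Let $G=F\circ g_h$, where $g_h$ is the three-colour function with values in $\Sigma_q$. By Lemmas 5.1, 5.2 and 3.2(1), $G$ is monotone and is refined by a potential of width at most $18a^2\le k$.

**Claim 1** *$G$ is $a^3h$-resistant.*

**Proof.** Each cell $s\in I$ has two blocks of variables, which compute $y_s$ and $y'_s$. Delayer keeps each cell either *open* or *closed*.

- Each block of an open cell computes some $g_i$ with $i\ge1$ on its free variables.
- Both blocks of a closed cell are completely fixed, with $y'_s=q-y_s$.

Initially all cells are open and all blocks compute $g_h$. When Prover names a variable in a block computing $g_i$, Delayer turns that block into $g_{i-1}$ by Lemma 5.3. If $i-1=0$, he also closes the cell. To do so he takes the value $v$ given by the rule of Lemma 5.4, and fixes the two blocks so that $y_s=v$ and $y'_s=q-v$. This is possible because each $g_i$ takes all values.

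Suppose that some cell is open. By Lemma 5.4 the values of the closed cells have two completions $w,w'$ with $\varphi(w)>\varphi(w')$. Both $(w,\overline{w'})$ and $(w',\bar w)$ can still be produced by the blocks, and $F$ takes the values 1 and 0 on them. So the game continues until all $a^3$ cells are closed, and each cell takes at least $h$ rounds. □

Put $N=a^33^h$ and consider $G\circ\mathrm{OR}_N$. Its number of variables is
$$2a^3\cdot(2a^2+1)3^h\cdot N\le5a^89^h\le k^4\sqrt n\le n.$$
Lemmas 3.2(2) and 3.1 give the list and the DNF. By Lemma 4.1 every tree has rank at least $a^3h$ and size at least $(3^h/h)^{a^3h}\ge2^{a^3h^2}$. Since $a=\Omega(\sqrt k)$ and $h=\Omega(\log n)$, the Theorem follows. □

## 6 Recovering trees of logarithmic rank

### 6.1 The algorithm

Let $L$ be a list of width at most $k$ in which every region, except possibly the last, is a subcube or empty. This covers both cubical lists and shellable DNFs. An item other than the last is *live* on a subcube $D$ if its region meets $D$. We run the following procedure on the whole cube.

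*Split-tree*$(D)$:

1. If no item is live, **return** a leaf with the last label of $L$.
2. Let $(t,b)$ be the first live item. If it is the only one, **return** a path testing the free literals of $t$. The path outputs $b$ if all are true, and the last label of $L$ otherwise.
3. Otherwise choose a literal $l$ of $t$, free in $D$, that is false throughout the largest number of live regions.
4. **Return** a node testing $l$, with subtrees *Split-tree*$(D\cap\{l=1\})$ and *Split-tree*$(D\cap\{l=0\})$.

**Theorem 3** *Let $L$ be a list of width at most $k$ and length $m$ on $n\ge2$ variables, where $k\ge1$, whose regions other than the last are subcubes or empty. Then Split-tree returns an equivalent tree of rank at most $2+k\ln m$. This tree has rank $O(k^2\log n)$ and size $n^{O(k^2\log n)}$.*

**Proof.** The terms before the first live term $t$ are false throughout $D$. So within $D$ the region of $t$ is $\{t=1\}$. This shows that steps 1 and 2 are correct, and they return trees of rank at most 1.

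Suppose that $\mu\ge2$ items are live. We show by induction on $\mu$ that the rank is at most $B=2+k\ln(\mu-1)$.

Within $D$, each of the other $\mu-1$ live regions is a subcube disjoint from $\{t=1\}$. It therefore makes some free literal of $t$ false. Hence $l$ exists and is false throughout at least $(\mu-1)/k$ of these regions.

On the branch $l=1$, the number $\mu'$ of live items satisfies $\mu'-1\le(1-1/k)(\mu-1)$. If $\mu'=1$, this subtree has rank at most $1\le B-1$. Otherwise its rank is at most $B+k\ln(1-1/k)\le B-1$.

On the branch $l=0$ the item $(t,b)$ is no longer live, so that subtree has rank at most $B$. The whole tree thus has rank at most $B$.

Finally, live items have distinct terms, so $\mu\le\min\{m,(2n+1)^k\}$. The tree repeats no variable on a path, and the size bound follows from Section 2.2. □

### 6.2 Smaller widths

Lists of width 1 have rank at most 1, so the width 2 in Theorem 1 cannot be lowered. The width 3 for DNFs cannot be lowered either. This follows from the known relation between shellability and chordal graphs [BCDHM], and we include the argument.

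**Proposition 6.1** *Every shellable 2-DNF has rank at most 2.*

**Proof.** Assume that the function is not constant. First test the variables that are terms by themselves, and output 1 if one of them is true. Setting them to 0 and deleting repetitions leaves a shellable DNF whose terms, in shelling order, are edges $e_1,\dots,e_p$. Let $H_i$ be the complete graph on the remaining variables with $e_1,\dots,e_i$ removed.

We show by induction that $H_i$ is chordal. Suppose that $H_{i-1}$ is chordal and that $H_i$ has a chordless cycle of length at least 4. The only chord of this cycle in $H_{i-1}$ is $e_i=uv$, which must cut it into two triangles. So the cycle is $u,w,v,w'$. The inputs with true variables $\{u,v,w\}$ and $\{u,v,w'\}$ lie in the region of $e_i$. This region is a subcube, so it also contains $\{u,v,w,w'\}$. But $ww'$ is an earlier term, a contradiction.

The vertices of the chordal graph $H_p$ can be ordered so that the later neighbours of each vertex form a clique [FG]. Test them in this order until a true variable $u$ is found, and output 0 if there is none. Once $u$ is found, the DNF is true exactly when some later non-neighbour of $u$ is true, and this condition has rank at most 1. The tree is thus a path with subtrees of rank at most 1 attached, so its rank is at most 2. □

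## 7 Comparing the bounds and conclusions

For fixed $k$ and $n$ variables, the worst cases are as follows.

| Representation | Rank | Tree size |
|---|---|---|
| tree-like list of rank $k$ [G] | $k$ | at most the length of the list |
| shellable 2-DNF | at most 2 | $O(n^2)$ |
| cubical list of width $k\ge2$ | $\Theta(\log n)$ | $n^{\Theta(\log n)}$ |
| shellable $k$-DNF, $k\ge3$ | $\Theta(\log n)$ | $n^{\Theta(\log n)}$ |

The lower bounds concern the functions computed. They therefore hold for every recovery procedure, including the procedure *Rec-tree* of [G], and for every order of the literals. Even strong information about initial segments does not help. In the width-2 list of Theorem 1, the disjunction of any initial segment of the terms has rank at most 2 by Proposition 6.1, and yet the function computed by the list has logarithmic rank.

We leave two questions open.

1. What is the exact dependence on the width? For $n\ge k^8$ we have placed the worst-case rank between $\Omega(k^{3/2}\log n)$ and $O(k^2\log n)$, but we have not determined the exponent of $k$.
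2. *Split-tree* chooses the next literal of a term according to the answers seen so far. For cubical lists of fixed width, can one fixed order of the literals in each term always achieve rank $O(\log n)$?
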